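# On a Short Proof of the Measure Concentration Theorem for Chance-Constrained Linear Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

Ben-Tal and Nemirovski's safe approximation of a chance-constrained linear matrix inequality (LMI) rests on a concentration theorem. The theorem concerns independent perturbations that are either all standard Gaussian, or all of zero mean and supported on $[-1,1]$. Its original proof relies on the inequalities of Borell and Talagrand. We give a self-contained proof that handles both cases by one method, namely, differentiating a single expectation along an interpolation between the perturbation and an independent copy of it. The Gaussian estimate is recovered exactly, and the estimate for bounded perturbations is improved.

*Key words:* chance constraints; linear matrix inequalities; measure concentration; Gaussian isoperimetry

*MSC subject classification:* Primary: 90C15, 60E15; secondary: 90C22

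## 1. Introduction.

The subject of this paper is the randomly perturbed two-sided LMI

$$-\Upsilon B_0\preceq\sum_{l=1}^d\zeta_lB_l\preceq\Upsilon B_0,\tag{1}$$

where $B_0,\dots,B_d$ are deterministic symmetric $n\times n$ matrices, $\Upsilon>0$, and the $\zeta_l$ are independent with zero means, either all bounded or all Gaussian. Ben-Tal and Nemirovski [3, Theorem 3.1] proved the following under a semidefinite condition on the $B_l$: if (1) holds with probability above $1/2$, then enlarging $\Upsilon$ makes the probability of violation decay at a Gaussian rate. This lets them certify a very small risk from a sample of moderate size. Their proof imports one substantial result for each type of perturbation.

For Gaussian perturbations, the imported result is the isoperimetric inequality of Borell [6] and Sudakov and Tsirel'son [17], used in its sharp form. It was first derived from isoperimetry on spheres of growing dimension. Ehrhard [10] proved it by symmetrization, and Bobkov [4] by a two-point inequality, tensorization, and the central limit theorem. The shortest proofs we know, and the closest to ours, are the semigroup proof of Bakry and Ledoux [1] (see also Ledoux [12]) and its martingale versions in Capitaine et al. [7] and Barthe and Maurey [2]. They differentiate an expression of the type $\sqrt{\mathcal I(M)^2+\|\nabla M\|_2^2}$, where $M$ is a smoothed function and $\mathcal I$ is the Gaussian isoperimetric profile. They must then control terms involving the Hessian of $M$. A known variant differentiates $\mathcal I(M)$ alone, but needs a sharp gradient estimate from [1] as a separate lemma.

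For bounded perturbations, the imported result is a lemma of Nemirovski [15] based on the inequality of Talagrand [18]. The latter is usually proved either by induction on the dimension, most economically in Maurey [14], or by tensorization of entropy; see Ledoux [11, 13]. Covariance identities offer a third approach to concentration; see Bobkov et al. [5] and Chatterjee [8]. Paulin [16] used Chatterjee's method to obtain Talagrand's inequality with a weaker constant.

We derive both cases from one standard differentiation formula. Three observations keep the argument short.

- In the Gaussian case we differentiate the expectation of $\mathcal I(M)^2/N$, where $N$ is the derivative of $M$ with respect to a threshold. The result is a square minus a term with an immediate bound. No Hessian terms arise, and neither the sharp gradient estimate nor surface measure is needed.
- In the bounded case we apply the formula to a function that vanishes where (1) holds. This dispenses with induction, entropy, and any comparison of mean and median. It also gives a better estimate than the one in [3].
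- The semidefinite condition is used through one test vector, so there is no need to normalize $B_0$ or to treat singular $B_0$ by a limit.

The interpolations are classical, the use of $\mathcal I$ comes from [1, 4], and our treatment of differences of convex functions follows [11]. We have not seen the functional $\mathcal I(M)^2/N$ used before, and we regard it as the main simplification. For the bounded case taken alone, Maurey's induction is about as short as our argument and does not need zero means. There our gain is the better estimate, obtained without a second method.

In §2 we state the goal and set up the interpolation. Section 3 contains the proof and its consequence for chance constraints.

## 2. Assumptions, goal, method.

As in [3], the random variables $\zeta_1,\dots,\zeta_d$ are throughout *independent with zero means*, and one of the following holds:

(A.1) *every $\zeta_l$ takes values in $[-1,1]$;*

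(A.2) *every $\zeta_l$ is $\mathcal N(0,1)$.*

We write $\operatorname{Erf}(t)=\operatorname{Prob}\{\mathcal N(0,1)>t\}$, denote the inverse function by $\operatorname{ErfInv}$, and put

$$\operatorname{Arrow}(B_0,\dots,B_d)=\begin{bmatrix}B_0&B_1&\cdots&B_d\\B_1&B_0&&\\\vdots&&\ddots&\\B_d&&&B_0\end{bmatrix}.$$

Given $\Upsilon>0$ and $\chi\in(0,1/2)$, the hypotheses of [3, Theorem 3.1] are

$$\text{(a) }\operatorname{Arrow}(B_0,\dots,B_d)\succeq0,\qquad\text{(b) (1) holds with probability at least }1-\chi.\tag{2}$$

Let $q(\gamma)$ be the probability that (1) fails when $\Upsilon$ is replaced by $\gamma\Upsilon$. Our goal is the conclusion of that theorem: for every $\gamma\ge1$,

$$q(\gamma)\le\begin{cases}(1-\chi)^{-1}\exp\{-\Upsilon^2(\gamma-1)^2/16\},&\text{case (A.1)},\\[2pt]\operatorname{Erf}\big(\operatorname{ErfInv}(\chi)+(\gamma-1)\max[\Upsilon,\operatorname{ErfInv}(\chi)]\big),&\text{case (A.2)}.\end{cases}\tag{3}$$

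### 2.1. The interpolation.

Let $\zeta'$ be an independent copy of $\zeta$. For $x\in\mathbf R^d$ and $\rho\in[0,1]$, define a random vector $x^\rho$ as follows.

- In case (A.1), each coordinate $x_l$ is independently kept with probability $\rho^2$, and is otherwise replaced by $\zeta'_l$.
- In case (A.2), $x^\rho=\rho x+\sqrt{1-\rho^2}\,\zeta'$.

For a function $u$ on $\mathbf R^d$, set $u_\rho(x)=\mathbf E\{u(x^\rho)\}$. A function appearing in an expectation or a probability without an argument is evaluated at $\zeta$. Since $\zeta^\rho$ has the same distribution as $\zeta$,

$$u_0\equiv\mathbf E\{u\},\qquad u_1=u,\qquad\mathbf E\{u_\rho\}=\mathbf E\{u\}.\tag{4}$$

In case (A.1), let $D_lu=u(\zeta)-u(\zeta_1,\dots,\zeta'_l,\dots,\zeta_d)$. In case (A.2), let $D_lu=(\partial u/\partial x_l)(\zeta)$. The following formula is well known; cf. Bobkov et al. [5] and Deslandes and Houdré [9, §2.1].

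**Lemma 2.1.** *Let $u,v$ be continuous functions on $\mathbf R^d$. In case (A.2), assume also that both are bounded and that $v$ is smooth with bounded gradient. Then, for $0<\rho<1$,*

$$\rho\,\mathbf E\{v\,\partial_\rho u_\rho\}=\sum_{l=1}^d\mathbf E\{D_lv\,D_lu_\rho\}.\tag{5}$$

**Proof.** In case (A.1), let $E_l$ be the operator that averages out the $l$th coordinate. The $E_l$ are commuting projections, and

$$u_\rho=\prod_l\big[E_l+\rho^2(1-E_l)\big]u.$$

Applying $\rho\partial_\rho$ to the $l$th factor multiplies it by $2(1-E_l)$. Hence the left side of (5) equals $2\sum_l\mathbf E\{v\,D_lu_\rho\}$. Exchanging $\zeta_l$ and $\zeta'_l$ shows that this equals the right side.

In case (A.2), $u_\rho(x)=U(1-\rho^2,\rho x)$, where $U(\tau,y)=\mathbf E\{u(y+\sqrt\tau\zeta')\}$. For $\tau$ bounded away from $0$, the function $U$ has bounded derivatives of all orders and solves the heat equation $\partial_\tau U=\frac12\Delta U$. Thus $\rho\,\partial_\rho u_\rho=x^T\nabla u_\rho-\Delta u_\rho$, and integration by parts against the Gaussian density gives (5). □

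## 3. Concentration for randomly perturbed LMIs.

### 3.1. The theorem.

**Theorem 3.1.** *Let $\zeta_1,\dots,\zeta_d$ be independent with zero means and satisfy (A.1) or (A.2). Let (2) hold with $\Upsilon>0$ and $\chi\in(0,1/2)$. Then (3) holds for every $\gamma\ge1$. In case (A.1), moreover,*

$$q(\gamma)\le2\chi\exp\{-(1-\chi)\Upsilon^2(\gamma-1)^2/8\}.\tag{6}$$

Since $\chi<1/2$, estimate (6) implies the first line of (3). We obtain the theorem by applying the next lemma to a distance function.

**Lemma 3.1.** *Let $f:\mathbf R^d\to[0,\infty)$ be $1$-Lipschitz with respect to $\|\cdot\|_2$, let $\operatorname{Prob}\{f>0\}\le\chi$ with $\chi\in(0,1)$, and let $t\ge0$.*

(i) *In case (A.2), $\operatorname{Prob}\{f>t\}\le\operatorname{Erf}(\operatorname{ErfInv}(\chi)+t)$.*

(ii) *In case (A.1), if $f$ is convex, then $\operatorname{Prob}\{f>t\}\le2\chi\exp\{-(1-\chi)t^2/8\}$.*

**Proof of (i).** We may assume that $t>0$ and, replacing $f$ by $\min[f,2t]$, that $f$ is bounded. Let $\Phi=1-\operatorname{Erf}$, $\varphi=\Phi'$, and $\mathcal I=\varphi\circ\Phi^{-1}$. Then $\mathcal I'=-\Phi^{-1}$ and $\mathcal I\,\mathcal I''=-1$.

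$1^0$. For $\sigma>0$ and $s\in\mathbf R$, put

$$a=\Phi\Big(\frac{s-f}{\sigma}\Big),\qquad b=\frac1\sigma\,\varphi\Big(\frac{s-f}{\sigma}\Big),\qquad G(s)=\mathbf E\{a\}.$$

Then $G'(s)=\mathbf E\{b\}>0$ and $\mathcal I(a)=\sigma b$. The function $a$ is Lipschitz, with $\|\nabla a\|_2\le b$ almost everywhere. Define

$$M=a_\rho,\qquad N=b_\rho,\qquad J(\rho)=\mathbf E\{\mathcal I(M)^2/N\}.$$

For $\rho<1$ we have $\nabla M=\rho(\nabla a)_\rho$, so that

$$\|\nabla M\|_2\le\rho N.\tag{7}$$

Because $f$ is bounded, $M$ and $N$ stay in compact subintervals of $(0,1)$ and $(0,\infty)$, respectively. Their $x$-derivatives are bounded, locally uniformly in $\rho<1$. Thus $J$ is continuous on $[0,1]$, and on $(0,1)$ we may differentiate under the expectation and use Lemma 2.1.

$2^0$. Let $R=\mathcal I(M)/N$, so that $N\nabla R=\mathcal I'(M)\nabla M-R\nabla N$. The partial derivatives of $\mathcal I(M)^2/N$ in $M$ and $N$ are $2R\,\mathcal I'(M)$ and $-R^2$. By (5), (7), and (4),

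$$\begin{aligned}\rho J'(\rho)&=\mathbf E\big\{\nabla[2R\,\mathcal I'(M)]^T\nabla M-\nabla[R^2]^T\nabla N\big\}\\&=2\,\mathbf E\big\{(\nabla R)^T[\mathcal I'(M)\nabla M-R\nabla N]+R\,\mathcal I''(M)\|\nabla M\|_2^2\big\}\\&=2\,\mathbf E\big\{N\|\nabla R\|_2^2-\|\nabla M\|_2^2/N\big\}\ \ge\ -2\rho^2G'(s).\end{aligned}$$

Hence $J(0)\le J(1)+G'(s)$. By (4), $J(0)=\mathcal I(G(s))^2/G'(s)$ and $J(1)=\sigma^2G'(s)$. Therefore

$$\frac{d}{ds}\Phi^{-1}(G(s))=\frac{G'(s)}{\mathcal I(G(s))}\ge\frac1{\sqrt{1+\sigma^2}}.$$

$3^0$. For $\sqrt\sigma<t$, integration over $[\sqrt\sigma,t]$ gives

$$G(t)\ge\Phi\Big(\Phi^{-1}\big(G(\sqrt\sigma)\big)+\frac{t-\sqrt\sigma}{\sqrt{1+\sigma^2}}\Big).$$

As $\sigma\to0$, we have $G(\sqrt\sigma)\ge(1-\chi)\Phi(1/\sqrt\sigma)\to1-\chi$ and $\limsup G(t)\le\operatorname{Prob}\{f\le t\}$. Thus $\operatorname{Prob}\{f\le t\}\ge\Phi(\Phi^{-1}(1-\chi)+t)$, which is (i). □

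**Proof of (ii).** For a convex function $v$, let $\nabla v$ denote its shortest subgradient (a Borel function of the point), with coordinates $\nabla_lv$.

$1^0$. Let $v,w$ be convex. Then $D_lv\le(\zeta_l-\zeta_l')\nabla_lv(\zeta)$, and likewise for $w$. Exchanging $\zeta_l$ and $\zeta'_l$ reverses the signs of both differences. With $z_+=\max[z,0]$, we get

$$\begin{aligned}\mathbf E\{D_lv\,D_lw\}&\le2\,\mathbf E\{(D_lv)_+(D_lw)_+\}\\&\le2\,\mathbf E\{(\zeta_l-\zeta'_l)^2|\nabla_lv||\nabla_lw|\}\le4\,\mathbf E\{|\nabla_lv||\nabla_lw|\}.\end{aligned}\tag{8}$$

The last step uses the zero means: $\mathbf E\{(\zeta_l-\zeta'_l)^2\mid\zeta\}=\zeta_l^2+\mathbf E\{\zeta_l^2\}\le2$.

$2^0$. For $\lambda\ge0$, put

$$g=\sinh(\lambda f),\qquad L(\lambda)=\mathbf E\{\cosh(\lambda f)\mathbf 1_{f>0}\}.$$

The function $g$ is convex and is minimal where $f=0$, so $\mathbf E\{\|\nabla g\|_2\}\le\lambda L(\lambda)$. The function $f_\rho$ is convex and $\rho$-Lipschitz, because the random map $x\mapsto x^\rho$ is affine and $\mathbf E\{\|x^\rho-y^\rho\|_2^2\}=\rho^2\|x-y\|_2^2$. Now (5), (8), and the Cauchy–Schwarz inequality give

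$$\frac d{d\rho}\mathbf E\{gf_\rho\}\le\frac4\rho\,\mathbf E\{\|\nabla g\|_2\|\nabla f_\rho\|_2\}\le4\lambda L(\lambda).$$

Integrating over $\rho\in[0,1]$, we obtain $\operatorname{Cov}(f,g)\le4\lambda L(\lambda)$.

$3^0$. The product $[f(\zeta)-f(\zeta')][g(\zeta)-g(\zeta')]$ is nonnegative and has expectation $2\operatorname{Cov}(f,g)$. Keeping only the outcomes in which exactly one of $f(\zeta),f(\zeta')$ vanishes, we find

$$\operatorname{Cov}(f,g)\ge\operatorname{Prob}\{f=0\}\,\mathbf E\{fg\}\ge(1-\chi)L'(\lambda).$$

Thus $(1-\chi)L'\le4\lambda L$ and $L(0)\le\chi$, whence $L(\lambda)\le\chi\exp\{2\lambda^2/(1-\chi)\}$. Finally, $\operatorname{Prob}\{f>t\}\le2e^{-\lambda t}L(\lambda)$, and the choice $\lambda=(1-\chi)t/4$ gives (ii). □

**Lemma 3.1 ⇒ Theorem 3.1.** Following [3], consider the closed convex set

$$Q=\Big\{x\in\mathbf R^d:\ -\Upsilon B_0\preceq\sum_lx_lB_l\preceq\Upsilon B_0\Big\}.$$

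Then $q(\gamma)=\operatorname{Prob}\{\zeta\notin\gamma Q\}$. Put $r=\Upsilon$ in case (A.1) and $r=\max[\Upsilon,\operatorname{ErfInv}(\chi)]$ in case (A.2). We first check that $Q$ contains the Euclidean ball of radius $r$ about the origin.

By (2.a), $B_0\succeq0$. Let $\|x\|_2\le1$ and $e\in\mathbf R^n$. Evaluating the quadratic form of the Arrow matrix at $[e;\pm x_1e;\dots;\pm x_de]$, with a common sign, gives

$$2\Big|\sum_lx_l\,e^TB_le\Big|\le(1+\|x\|_2^2)\,e^TB_0e\le2\,e^TB_0e.$$

So $Q$ contains the ball of radius $\Upsilon$. In case (A.2), any $x\notin Q$ lies in a closed half-space disjoint from $Q$. That half-space has probability at least $\operatorname{Erf}(\|x\|_2)$ and, by (2.b), at most $\chi$. Hence $\|x\|_2\ge\operatorname{ErfInv}(\chi)$. Being closed, $Q$ contains the ball of this radius too.

Now take $f=\operatorname{dist}(\cdot,Q)$. It is convex and $1$-Lipschitz, and $\operatorname{Prob}\{f>0\}\le\chi$. If $f(x)\le(\gamma-1)r$, then $x\in Q+(\gamma-1)Q=\gamma Q$. Therefore

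$$q(\gamma)\le\operatorname{Prob}\{f>(\gamma-1)r\}.$$

Lemma 3.1 now yields the second line of (3) in case (A.2), and (6) in case (A.1). □

### 3.2. The resulting safety factor.

The approximation scheme of [3] uses the theorem through Corollary 3.1 of that paper. The Gaussian part of the corollary is unchanged, while (6) sharpens the bounded part as follows.

**Corollary 3.1.** *In case (A.1), let $\epsilon\in(0,1)$, $\Upsilon>0$, $\chi\in(0,1/2)$, and*

$$\vartheta^{-1}=\Upsilon+\sqrt{\frac{8\max[\ln(2\chi/\epsilon),0]}{1-\chi}}.\tag{9}$$

*Let $A_0,\dots,A_d$ be symmetric matrices such that $B_0=\vartheta A_0$, $B_1=A_1,\dots,B_d=A_d$ satisfy (2). Then*

$$\operatorname{Prob}\Big\{-A_0\preceq\sum_{l=1}^d\zeta_lA_l\preceq A_0\Big\}\ge1-\epsilon.$$

**Proof.** For $\gamma=(\vartheta\Upsilon)^{-1}\ge1$ we have $\gamma\Upsilon B_0=A_0$, and the right side of (6) equals $\min[2\chi,\epsilon]$. □

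In [3], the term added to $\Upsilon$ in (9) is $4\sqrt{\ln(\epsilon^{-1}(1-\chi)^{-1})}$. For $\chi=0.1$ and $\epsilon=10^{-6}$, that term is about $14.9$, and ours is about $10.4$.
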